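\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\Bun}{\mathfrak{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\ACV}{\mathrm{ACV}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Resource-Centric Pricing for Congestion Games with Arriving and Departing Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for load-based pricing of learning agents are usually proved for a fixed population. We let agents arrive and depart on an arbitrary schedule, provided that those present in each round could be served within capacity. With $R$ resources, a price computed from each resource's last load keeps suitably tuned Hedge agents within any factor above $1+2\ln R$ of capacity, up to an expected total excess $\mathcal{O}(\sqrt n+A)$ over $n$ rounds, where $A$ measures total arrivals. If the agents' stays are nested, any factor above $1+\ln R$ suffices. The latter threshold is sharp up to an additive $1/2$ when consumption rates may differ slightly: below the $R$-th harmonic number, there are nested schedules with $A=o(\sqrt n)$ on which all non-negative prices up to $\exp(n^{1/(2R)})$ leave a linear excess. With unit consumption rates, a logarithmic factor is still necessary.

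We also bound welfare. For polynomial losses with non-negative coefficients, the total delay without prices is at most a constant times the sum of the per-round optima, plus a multiple of the agents' ordinary regret. For affine losses the constant is $3+2\sqrt2$, and $4$ for nested stays. For Hedge agents with slightly different rates, no prices in the above range improve the constant $4$. The upper bounds come from a link between regret and the Hardy--Littlewood maximal function.
\end{abstract}

\section{Introduction}
Links, access points and servers are shared by users who learn from their own experience and do not coordinate. An attractive way to protect such resources is to let each of them post a price computed from its own load. Tampubolon, Ceribasic and Boche \cite{TCB} showed that a resource-centric rule of this kind keeps the expected cumulative capacity violation of Hedge learners at $\mathcal O(\sqrt n)$ over $n$ rounds. They point out that the rule can keep running while users join and leave. Their theorem, however, concerns a fixed population, and they leave a formal account of welfare to future work.

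A changing population removes the basis of the usual analysis, which compares every agent with one fixed allocation that respects all capacities. Such an allocation need not exist, even if every single round is feasible. A long-term user may be needed on one resource today and on another tomorrow. An ordinary regret bound says nothing about this moving target, and Hedge, which never forgets, can become harder to move as it ages. We determine how much capacity and how much delay this costs.

\paragraph*{Our Contributions}
There are $R$ resources, and each agent stays for an arbitrary interval of rounds. The stays are \emph{nested} if any two are disjoint or one contains the other. The capacity results assume that each round is feasible on its own.

First, the agents can be given strategies that remain fixed throughout their stays and never load a resource beyond $1+2\ln R$ times its capacity (Theorem \ref{thm:fixed}). For nested stays the factor is $1+\ln R$. It depends neither on the horizon nor on the lengths of the stays. With any larger factor as its target, a posted resource-centric price holds the expected total overload of Hedge agents with step size $n^{-1/2}$ to $\mathcal O(\sqrt n+A)$, where $A$ measures total arrivals (Theorem \ref{thm:capacity}). Nobody needs to know the schedule.

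Second, ordinary regret suffices to compete with an optimum that is recomputed in every round (Theorem \ref{thm:delay}). Let the losses be polynomials of degree at most $d$ with non-negative coefficients. Up to a regret term, the ratio without prices is at most $(2d+1)^{d+1}$. It is at most $3+2\sqrt2$ for $d=1$, and at most $(d+1)^{d+1}$ for nested stays. We also prove versions with capacity prices and with atomic players.

Third, pricing cannot remove these losses for Hedge agents (Theorem \ref{thm:lower}). This holds for all non-negative prices up to $\exp(n^{1/(2R)})$, even if a central regulator who knows the future chooses them. In the unit-consumption model of \cite{TCB}, a capacity factor of $1+\frac16\log_3R$ is needed when $R$ is a power of $3$. If consumption rates may differ slightly, the capacity factor $H_R=\sum_{j\le R}1/j$ is needed, and so is the delay ratio $(d+1)^{d+1}$ as $R\to\infty$. For nested stays in that model, the capacity threshold is thus determined up to an additive $1/2$ and the delay ratio exactly. For general stays a gap in the constants remains.

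\paragraph*{Relation to prior work}
The pricing guarantees of \cite{TCB,TB} and the classical efficiency bounds for no-regret play \cite{BEL,Rough} assume a fixed set of agents. The tolls of \cite{Jalota} face randomly drawn users who respond optimally and carry no learning state.

The closest work on open populations is that of Lykouris, Syrgkanis and Tardos \cite{LST}, refined in \cite{Foster}. There, players are replaced with a small probability in each round and satisfy an adaptive or shifting regret bound. The analysis also needs a near-optimal sequence of allocations that changes rarely, which for large congestion games is obtained from differential privacy. In return it nearly recovers the static price of anarchy. Theorem \ref{thm:delay} needs none of these hypotheses and has a larger constant. Theorem \ref{thm:lower} shows that, in our model, some increase is unavoidable for Hedge.

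Temporary demands are also classical in online load balancing. With irrevocable assignments, the competitive ratio is $\Omega(\sqrt R)$ if durations are unknown \cite{ABK}. If they are known, it is $\mathcal O(\log(RT))$, where $T$ is the ratio of the longest to the shortest duration \cite{AKPPW}. A controller that may reroute demands achieves $\mathcal O(\log R)$ \cite{AAPW}. Our agents may revise their choices in every round, but they respond only to costs. The shrinking resource sets in our lower bound follow Azar, Naor and Rom \cite{ANR}, and the constant $(d+1)^{d+1}$ also appears in priority-based routing \cite{FOV}. The new step is to show that prices cannot make learners reallocate often enough to escape these constructions.

The maximal inequalities we use are known \cite{HL,GMS,GK}, and we include short proofs. Multipliers proportional to the current violation are also known, see e.g.\ \cite{YL}. What is new in the upper bounds, to our knowledge, is the use of maximal functions to turn regret over a stay into a comparison with a moving benchmark.

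\paragraph*{Basic Notions and Notations}
We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. Inequalities between vectors and the positive part $[\cdot]_+$ are taken entrywise. The logit map is $\Phi(y)_P=e^{y_P}/\sum_{Q}e^{y_Q}$.

\section{Setting}
\paragraph*{Open Congestion Game}
There are $R\ge2$ resources, $n$ rounds and finitely many agents. Agent $i$ has a mass $m_i>0$ of tasks, a finite set $\Bun_i$ of bundles, and a \emph{stay} $I_i$, which is a non-empty interval in $[n]$. Each bundle $P$ has a consumption vector $a_P\in\real^R_{\ge0}$, and these vectors are the columns of a matrix $\M^{(i)}$. We call all these data the \emph{schedule}. It is arbitrary and deterministic. We put
\[
\kappa=1\ \text{ if the stays are nested},\qquad \kappa=2\ \text{ otherwise}.
\]

In each round $k\in I_i$, agent $i$ chooses a distribution $\mu^{(i)}(k)$ on $\Bun_i$. The resulting load vector is
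\[
\phi(k)=\sum_{i:\,k\in I_i}m_i\M^{(i)}\mu^{(i)}(k).
\]
Loads are measured in units of capacity, so every capacity equals $1$. Resource $r$ has a loss function $\ell_r$. We write $\ell(\phi)=(\ell_r(\phi_r))_r$, and the loss of bundle $P$ is $\inn{a_P}{\ell(\phi)}$. The following is assumed throughout.

\begin{assum}
Each $\ell_r:\real_{\ge0}\to\real_{\ge0}$ is non-decreasing.
\end{assum}

\begin{example}[Network routing]
Let the resources be edges and the bundles be paths, with $a_P$ the indicator vector of $P$. This is the model of \cite{TCB} with unit capacities. A capacity $L_r$ is covered by dividing the $r$-th consumption rate by $L_r$ and using the loss $u\mapsto L_r\ell_r(L_ru)$.
\end{example}

A \emph{reference} is any deterministic choice of distributions $\mu_*^{(i)}(k)$, $k\in I_i$. Its loads are denoted by $\phi^*(k)$. It may reallocate every agent in every round.

\begin{assum}[Feasibility of each round]\label{ass:feas}
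The reference satisfies $\phi^*(k)\le\one$ for all $k$.
\end{assum}

\paragraph*{Performance Measures}
For a target $\rho\ge1$, the total overload and the windowed capacity violation are
\begin{align*}
\OL_\rho(n)&=\sum_{k=1}^n\norm{[\phi(k)-\rho\one]_+}_1,\\
\ACV_\rho(n)&=\max_{r}\ \max_{1\le k_1\le k_2\le n}\Big[\sum_{k=k_1}^{k_2}(\phi_r(k)-\rho)\Big]_+ .
\end{align*}
The second is the largest backlog of a buffer served at rate $\rho$. Welfare is measured by the delay $D(\phi)=\inn{\ell(\phi)}{\phi}$, aggregated as
\[
\AD(n)=\sum_{k=1}^nD(\phi(k)),\qquad \AD^*(n)=\sum_{k=1}^nD(\phi^*(k)).
\]

\begin{remark}
The violation in \cite{TCB} is summed from the first round, so capacity left unused in the past offsets later overload. Both that measure and $\ACV_\rho$ are at most $\OL_\rho$. Our lower bounds concern $\OL_\rho$ and $\ACV_\rho$ only.
\end{remark}

\begin{remark}
After rescaling, a guarantee with target $\rho$ becomes a guarantee for the true capacities, provided every round could be served with a fraction $1/\rho$ of them. Thus $\rho$ is the headroom that the operator must provide.
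\end{remark}

\section{Resource-Centric Pricing for Open Congestion Games}
\paragraph*{Population Dynamic}
In round $k$ the resources post prices $\Lambda(k)\ge0$, and their total cost vector is $c(k)=\ell(\phi(k))+\Lambda(k)$. A \emph{Hedge agent} arrives with score $Y^{(i)}=0$. In each round of its stay it plays $\mu^{(i)}(k)=\Phi(Y^{(i)}(k))$ and updates
\begin{equation}\label{eq:hedge}
\begin{split}
Y^{(i)}(k+1)&=Y^{(i)}(k)-\gamma\,\hat c^{(i)}(k),\\
\hat c^{(i)}_P(k)&=\inn{a_P}{c(k)}+\xi^{(i)}_P(k).
\end{split}
\end{equation}
Here $\gamma>0$ is the step size, and the noise $\xi^{(i)}(k)$ has mean zero given the past. This is the learning model of \cite{TCB}, started at the agent's arrival.

Some of our results hold for any behavior and depend on it only through regret. For vectors $y(1),\dots,y(n)\in\real^R_{\ge0}$, let
\begin{equation}\label{eq:B}
B(y)=\sum_im_i\min_{P\in\Bun_i}\sum_{k\in I_i}\inn{a_P}{y(k)}.
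\end{equation}
Then
\begin{equation}\label{eq:reg}
\Reg(n)=\sum_{k=1}^n\inn{c(k)}{\phi(k)}-B(c)
\end{equation}
is the mass-weighted sum of the agents' regrets, each against the best single bundle for its whole stay. We define $\Reg(k)$ likewise from the first $k$ rounds.

\paragraph*{Pricing Algorithm}
We use the update of \cite{TCB} with target $\rho$. Each resource starts from $\Lambda_r(1)=0$ and sets
\begin{equation}\label{eq:price}
\Lambda_r(k+1)=\big[(1-\alpha)\Lambda_r(k)+\beta(\phi_r(k)-\rho)\big]_+ ,
\end{equation}
where $\beta>0$. Only the extreme cases are needed. For $\alpha=1$ the price is proportional to the last overload, and for $\alpha=0$ it is proportional to the backlog. A resource never observes who is present or who has left.

\section{Performance Analysis}
Let $\bar m$ bound the total mass present in any round, and let $s$ bound all norms $\norm{a_P}_2$. Let $b$ bound the loss of every bundle at every attainable load, and assume $\E\norm{\xi^{(i)}(k)}_\infty^2\le b^2$. Define
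\begin{align*}
A&=\sum_im_i(1+\ln|\Bun_i|), & \mathcal E&=\frac{2A}{\gamma}+7\gamma\bar mb^2n,\\
\rho_\infty&=1+\kappa\ln R, & \rho_\varepsilon&=\rho_\infty+\kappa\ln(1+1/\varepsilon).
\end{align*}

Our main structural result says that, with logarithmic headroom, no agent ever needs to be reallocated.

\begin{theorem}\label{thm:fixed}
Under Assumption \ref{ass:feas}, every non-negative sequence $y$ satisfies
\begin{equation}\label{eq:dual}
B(y)\le\rho_\infty\sum_{k=1}^n\norm{y(k)}_1 .
\end{equation}
Consequently, there are distributions $\bar\mu^{(i)}$, independent of the round, such that
\[
\sum_{i:\,k\in I_i}m_i\M^{(i)}\bar\mu^{(i)}\le\rho_\infty\one\qquad\text{for all }k\in[n].
\]
\end{theorem}

These distributions depend on the entire schedule. Local prices attain any larger factor without that knowledge.

\begin{theorem}\label{thm:capacity}
Let Assumption \ref{ass:feas} hold and let the agents follow \eqref{eq:hedge}. Use \eqref{eq:price} with $\alpha=1$, $\beta\le1/(4\gamma\bar ms^2)$ and $\rho>\rho_\infty$. Then
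\[
\E\sum_{k=1}^n\norm{\Lambda(k)}_1\le\beta\,\E[\OL_\rho(n)]\le\frac{b\bar mn+\mathcal E}{\rho-\rho_\infty}.
\]
In particular, for $\gamma=n^{-1/2}$ and the largest permitted $\beta$,
\[
\E[\OL_\rho(n)]\le\frac{4\bar ms^2}{\rho-\rho_\infty}\big(2A+b\bar m\sqrt n+7\bar mb^2\big).
\]
\end{theorem}

So if $A=\mathcal O(\sqrt n)$, the expected total overload is $\mathcal O(\sqrt n)$ and the expected average price is bounded. The same headroom works for other learning rules.

\begin{proposition}\label{prop:any}
Let Assumption \ref{ass:feas} hold, and use \eqref{eq:price} with $\alpha=0$, $\beta=1$ and $\rho\ge\rho_\infty$. Suppose that, for some $\Gamma\ge0$ and all $k\le n$, the agents' play satisfies
\[
\Reg(k)\le\Gamma\max_{\tau\le k}\big(b+s\norm{\Lambda(\tau)}_2\big).
\]
Then, with $C_0=2b\bar m+(s\bar m+\rho\sqrt R)^2$,
\[
\ACV_\rho(n)\le2s\Gamma+\sqrt{2b\Gamma+C_0n}.
\]
\end{proposition}

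For example, scale-free learners with exact feedback \cite{OP} have regret $\mathcal O(\sqrt{|I_i|\ln|\Bun_i|})$ times the largest cost. By the Cauchy--Schwarz inequality, they give $\Gamma=\mathcal O(\sqrt{A\bar mn})$.

We turn to welfare. For nested stays put $C_p=p$. Otherwise put $C_2=1+\sqrt2$ and $C_p=2p-1$ for $p\ge3$.

\begin{theorem}\label{thm:delay}
Let every $\ell_r$ be a polynomial with non-negative coefficients and degree at most $d$, where $d\ge1$. Put $p=d+1$.

(a) Without prices, for any behavior and any reference,
\[
\AD(n)\le C_p^p\,\AD^*(n)+p\,\Reg(n).
\]

(b) Under the conditions of Theorem \ref{thm:capacity}, if $\rho\ge\rho_\varepsilon$ for some $\varepsilon>0$, then
\[
\E[\AD(n)]\le C_p^p\Big(\AD^*(n)+\varepsilon n\max_kD(\phi^*(k))\Big)+p\,\mathcal E .
\]

(c) Consider an atomic game without prices: $m_i=1$, $a_P\in\{0,1\}^R$, and both the players and the reference choose single bundles. Let $\Reg_{\mathrm{at}}(n)$ be the sum of the regrets against fixed unilateral deviations, counting the deviator's effect on the loads. If $d=1$, then
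\[
\AD(n)\le(5+2\sqrt2)\,\AD^*(n)+2\,\Reg_{\mathrm{at}}(n).
\]
\end{theorem}

\begin{remark}
In (a) and (c), the reference may be the optimum of each round. Hedge agents without prices satisfy $\E[\Reg(n)]\le\mathcal E$ by \eqref{eq:regbound} below, and $\gamma=\sqrt{A/n}$ gives $\mathcal E=\mathcal O(\sqrt{An})$. The additive terms in (a) and (b) are then sublinear whenever $A=o(n)$, regardless of who arrives or leaves.
\end{remark}

All proofs are in the Appendix.

\section{Limits of Pricing}
The next theorem holds for every price sequence in the stated range. It therefore covers centralized and randomized mechanisms, including those that know the schedule.

\begin{theorem}\label{thm:lower}
Let the agents follow \eqref{eq:hedge} without noise and with any $\gamma\in(0,1]$. Let $1\le K\le\exp(n^{1/(2R)})$. In each case below, for all sufficiently large $n$, there is a nested schedule with a reference satisfying Assumption \ref{ass:feas}, with $\bar m\le R$, $s\le\sqrt R$ and
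\[
A=\mathcal O\big(\ln^{R-1}(nK)\big)=o(\sqrt n),
\]
such that the conclusion holds for all prices $\Lambda(k)\in[0,K]^R$.

(a) Fix $R\ge2$, any losses, and $\rho<H_R$. Then
\[
\OL_\rho(n)=\Omega(n),\qquad \ACV_\rho(n)=\Omega\Big(\frac{n}{\ln^{R-1}(nK)}\Big).
\]

(b) Fix $R=3^J$ with $J\ge1$, any losses, and $\rho<1+J/6$. The conclusion of (a) holds with all $a_P\in\{0,1\}^R$.

(c) Fix $d\ge1$, a number $C<(d+1)^{d+1}$, and a sufficiently large $R$. Let $\ell_r(u)=u^d$. Then $\AD^*(n)=\Theta(n)$ and
\[
\AD(n)\ge C\,\AD^*(n).
\]

In (a) and (c), each bundle uses one resource, at a rate that can be taken arbitrarily close to $1$. The implied constants do not depend on $n$, $K$ or $\gamma$.
\end{theorem}

Since $H_R>\frac12+\ln R$, Theorems \ref{thm:capacity} and \ref{thm:lower}(a) show that for nested stays the attainable overload drops from order $n$ to $\mathcal O(\sqrt n)$ within an interval of targets shorter than $1/2$. Part (c) shows that Theorem \ref{thm:delay}(a) is tight for nested stays, and that tolls in the stated range do not improve its constant.

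The reason is that cumulative costs only grow. Unless an agent is close to a tie, it can be moved substantially only by multiplying some cumulative cost by a constant factor. This can happen only $\mathcal O(\ln(nK))$ times during a stay. Our schedules keep a fixed share of the agents away from ties, and they need each agent to move more often than that.

\begin{remark}\label{rem:gap}
Theorem \ref{thm:fixed} with $\kappa=1$ fails for general stays. Let $n=R=2^J$. For every interval $[k_1,k_2]\subseteq[n]$ with $k_2-k_1=2^j-1$, $1\le j\le J$, create a unit agent with that stay who can use resource $k_1$ or resource $k_2$. In round $k$, assign each agent to the endpoint farther from $k$. A resource at distance $h\ge1$ from $k$ then receives at most one agent, since $[h,2h-1]$ contains only one number of the form $2^j-1$. So each round is feasible. Under fixed strategies, however, $\sum_k\phi_k(k)$ equals the number of agents, which is at least $R(J-2)$. Some load is therefore at least $\log_2R-2$.
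\end{remark}

\section{Summary, Discussion, and Future Work}
If each round is feasible, resource-centric pricing retains a finite-time guarantee under arbitrary arrivals and departures, at the cost of headroom logarithmic in the number of resources. For Hedge agents and the price range of Theorem \ref{thm:lower}, a central regulator needs headroom of the same order. For polynomial losses with non-negative coefficients, ordinary regret keeps the delay within a constant factor of the moving optimum.

The logarithm is caused by memory. If all agents restarted whenever the population changed, any two stays would be equal or disjoint. Then \eqref{eq:dual} and Theorem \ref{thm:capacity} would hold with $1$ in place of $\rho_\infty$, with restarts counted in $A$.

We have not determined the constants for general stays. There the capacity threshold lies between $H_R$ and $1+2\ln R$, and the affine delay ratio between $4$ and $3+2\sqrt2$. Our lower bounds also use the non-negativity of costs, so they leave open what subsidies could achieve.

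\appendix
\subsection{Additional Notations}
A \emph{clock} is a sequence of weights $\omega(k)\ge1$, $k\in[n]$. For $I\subseteq[n]$ and $f:[n]\to\real_{\ge0}$, put
\[
\omega(I)=\sum_{k\in I}\omega(k),\qquad \norm{f}_{p,\omega}=\Big(\sum_k\omega(k)f(k)^p\Big)^{1/p}.
\]
The maximal function of $f$ over the stays is
\[
\Mx f(k)=\max_{i:\,k\in I_i}\frac1{\omega(I_i)}\sum_{\tau\in I_i}\omega(\tau)f(\tau),
\]
with value $0$ if nobody is present. The operator $\Mx$ is subadditive and positively homogeneous. We omit the argument $k$ inside sums over rounds where this is unambiguous.

We use two standard facts. First,
\begin{equation}\label{eq:lip}
\norm{\Phi(y)-\Phi(y')}_1\le\norm{y-y'}_\infty.
\end{equation}
Second, Hedge on a set $\Bun$, started at score zero and fed arbitrary real cost vectors $v(k)$, satisfies for every $P\in\Bun$
\begin{equation}\label{eq:hedgebound}
\sum_k\big(\inn{v(k)}{\mu(k)}-v_P(k)\big)\le\frac{\ln|\Bun|}{\gamma}+\frac\gamma2\sum_k\norm{v(k)}_\infty^2 .
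\end{equation}
This is the usual consequence of Hoeffding's lemma \cite[Ch.~2]{CBL}.

\subsection{Auxiliary Statements}
The first lemma connects fixed bundles with a moving reference.

\begin{lemma}\label{lem:compare}
For every clock, every reference and every $y\ge0$,
\[
B(y)\le\sum_r\sum_k\omega(k)\,\Mx(y_r/\omega)(k)\,\phi_r^*(k).
\]
\end{lemma}
\begin{proof}
Let $\bar y=\sum_{k\in I_i}y(k)/\omega(I_i)$. The minimum for agent $i$ in \eqref{eq:B} equals
\[
\sum_{k\in I_i}\omega(k)\min_{P\in\Bun_i}\inn{a_P}{\bar y}\le\sum_{k\in I_i}\omega(k)\inn{\M^{(i)}\mu^{(i)}_*(k)}{\bar y}.
\]
For $k\in I_i$ we have $\bar y_r\le\Mx(y_r/\omega)(k)$. Insert this bound, multiply by $m_i$, and sum over $i$.
\end{proof}

The next lemma contains the classical maximal inequalities in the form we need; compare \cite{GMS,GK}.

\begin{lemma}\label{lem:max}
For every clock, every $f\ge0$ and every $t>0$,
\begin{equation}\label{eq:weak}
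t\,\omega(\{\Mx f>t\})\le\kappa\sum_k\omega f .
\end{equation}
For every integer $p\ge2$ and $p'=p/(p-1)$,
\begin{equation}\label{eq:strong}
\norm{\Mx f}_{p',\omega}\le C_p\norm f_{p',\omega}.
\end{equation}
\end{lemma}
\begin{proof}
The set $E_t=\{\Mx f>t\}$ is the union of the stays on which the weighted average of $f$ exceeds $t$. Choose a minimal subfamily with the same union. If the stays are nested, its members are disjoint. In general no round lies in three members, because among three intervals with a common point, one is covered by the other two.

Each member $I$ satisfies $\sum_{k\in I}\omega(f-t)\ge0$. Adding these inequalities counts every round of $E_t$ once, and the doubly covered rounds once more. Hence
\begin{equation}\label{eq:cover}
\sum_{k\in E_t}\omega\,(t-f)\le(\kappa-1)\sum_k\omega\,[f-t]_+ .
\end{equation}
This implies \eqref{eq:weak}.

Multiply \eqref{eq:cover} by $p't^{p'-2}$ and integrate over $t>0$. The result is
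\begin{multline*}
\norm{\Mx f}_{p',\omega}^{p'}-p\sum_k\omega f(\Mx f)^{p'-1}\\
\le(\kappa-1)(p-1)\norm f_{p',\omega}^{p'} .
\end{multline*}
Suppose $f\ne0$, and let $x=\norm{\Mx f}_{p',\omega}/\norm f_{p',\omega}$. H\"older's inequality gives
\[
x^{p'-1}(x-p)\le(\kappa-1)(p-1).
\]
For $\kappa=1$ this means $x\le p$. For $\kappa=2$ it implies $x\le2p-1$. If also $p=2$, it reads $x(x-2)\le1$, so $x\le1+\sqrt2$.
\end{proof}

The maximal operator has no $L^1$ bound independent of $n$. We avoid this obstacle by letting the clock run faster when prices are high.

\begin{lemma}\label{lem:clock}
Let $y\ge0$ with $\Pi=\sum_k\norm{y(k)}_1>0$, and let $\varepsilon>0$. For the clock
\begin{equation}\label{eq:clock}
\omega(k)=1+\varepsilon n\norm{y(k)}_1/\Pi
\end{equation}
we have $\sum_r\sum_k\omega\,\Mx(y_r/\omega)\le\rho_\varepsilon\Pi$.
\end{lemma}
\begin{proof}
Put $t_1=\Pi/(\varepsilon n)$ and $t_0=\Pi/(R(1+\varepsilon)n)<t_1$. Since $y_r/\omega\le t_1$, the sum to be bounded equals
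\[
\int_0^{t_1}\sum_r\omega(\{\Mx(y_r/\omega)>t\})\,dt .
\]
The integrand is at most $R\,\omega([n])=R(1+\varepsilon)n$. By \eqref{eq:weak}, it is also at most $\kappa\Pi/t$. Use the first bound below $t_0$ and the second above it. This gives $\Pi+\kappa\Pi\ln(t_1/t_0)=\rho_\varepsilon\Pi$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The case $y=0$ is trivial. Otherwise apply Lemma \ref{lem:compare} with the clock \eqref{eq:clock}. Since $\phi^*\le\one$, Lemma \ref{lem:clock} gives $B(y)\le\rho_\varepsilon\Pi$. Letting $\varepsilon\to\infty$ proves \eqref{eq:dual}.

Let $\bar\phi(k)$ be the loads produced by fixed distributions $\bar\mu$, and let $y$ range over the non-negative sequences with $\sum_k\norm{y(k)}_1=1$. By the minimax theorem,
\begin{align*}
\min_{\bar\mu}\max_{k,r}\bar\phi_r(k)&=\max_y\min_{\bar\mu}\sum_k\inn{y(k)}{\bar\phi(k)}\\
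&=\max_yB(y)\le\rho_\infty.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of the Capacity and Delay Guarantees}
\begin{lemma}\label{lem:master}
For Hedge agents and the rule \eqref{eq:price} with $\alpha=1$ and $\theta:=\beta\gamma\bar ms^2\le1/4$,
\[
\E\big[\AD(n)+\rho\beta\,\OL_\rho(n)-B(c)\big]\le\mathcal E .
\]
\end{lemma}
\begin{proof}
Append a round $n+1$ in which nobody is present. Then $\sum_{k\le n+1}\norm{\Lambda(k)}_1=\beta\,\OL_\rho(n)$. Define
\begin{align*}
U&=\sum_{k\le n+1}\inn{\Lambda(k)}{\phi(k)-\rho\one},\\
Q&=\sum_{k\le n+1}\E\norm{\Lambda(k)}_2^2,\\
G&=\sum_im_i\sum_{k\in I_i}\E\norm{\hat c^{(i)}(k)}_\infty^2 .
\end{align*}
By \eqref{eq:reg}, the claim is $\E[\Reg(n)-U]\le\mathcal E$. Since $\norm{\hat c^{(i)}}_\infty\le s\norm\Lambda_2+b+\norm{\xi^{(i)}}_\infty$, we have
\begin{equation}\label{eq:G}
G\le2\bar ms^2Q+8\bar mb^2n .
\end{equation}

\emph{Upper bound on the regret.} The regret of agent $i$ for the true costs is at most its regret for $\hat c^{(i)}$ plus
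\[
\max_P\sum_{k\in I_i}\xi_P^{(i)}(k)-\sum_{k\in I_i}\inn{\xi^{(i)}(k)}{\mu^{(i)}(k)} .
\]
The last sum has mean zero. For the maximum we use an auxiliary sequence, as in \cite{NJLS}. Apply \eqref{eq:hedgebound} to a second copy of Hedge that is fed the costs $-\xi^{(i)}(k)$. Its own total cost has mean zero, so the expected maximum is at most $\gamma^{-1}\ln|\Bun_i|+\gamma b^2|I_i|/2$. Applying \eqref{eq:hedgebound} also to $\hat c^{(i)}$, summing over the agents and using \eqref{eq:G}, we get
\begin{equation}\label{eq:regbound}
\E[\Reg(n)]\le\frac2\gamma\sum_im_i\ln|\Bun_i|+\frac{\theta Q}\beta+\frac92\gamma\bar mb^2n .
\end{equation}

\emph{Lower bound on $U$.} Fix $k\ge2$. Let $e(k)$ be the load in round $k-1$ of the agents whose stay ends in that round. Let $u(k)$ be the change in the load of the agents present in both rounds. Arrivals only add load, so
\[
\phi(k)\ge\phi(k-1)-e(k)+u(k).
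\]
The pricing rule gives $\inn{\Lambda(k)}{\phi(k-1)-\rho\one}=\norm{\Lambda(k)}_2^2/\beta$. By Young's inequality,
\begin{multline*}
\inn{\Lambda(k)}{\phi(k)-\rho\one}\\
\ge\frac{\norm{\Lambda(k)}_2^2}{2\beta}-\beta\big(\norm{e(k)}_2^2+\norm{u(k)}_2^2\big).
\end{multline*}
Each agent leaves once, and the mass leaving in one round is at most $\bar m$. Hence $\sum_k\norm{e(k)}_2^2\le s^2\bar m\sum_im_i$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality, $\sum_k\E\norm{u(k)}_2^2\le s^2\gamma^2\bar mG$. With \eqref{eq:G} and $\Lambda(1)=0$, this yields
\[
\E[U]\ge\Big(\frac12-2\theta^2\Big)\frac Q\beta-\frac\theta\gamma\sum_im_i-8\theta\gamma\bar mb^2n .
\]
Subtract this from \eqref{eq:regbound}. The coefficient of $Q/\beta$ is $\theta+2\theta^2-\frac12<0$, and the other terms add up to at most $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
In $B(c)$, let every agent take the bundle that is optimal for $B(\Lambda)$. Together with \eqref{eq:dual}, this gives
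\begin{equation}\label{eq:Bc}
B(c)\le b\bar mn+\rho_\infty\sum_{k\le n}\norm{\Lambda(k)}_1 .
\end{equation}
The last sum is at most $\beta\,\OL_\rho(n)$. Insert this in Lemma \ref{lem:master} and use $\AD(n)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Inequality \eqref{eq:Bc} holds for any prices, and also for the schedule truncated at round $k$. Since losses are non-negative and $\rho\ge\rho_\infty$,
\[
\sum_{\tau\le k}\inn{\Lambda(\tau)}{\phi(\tau)-\rho\one}\le\Reg(k)+b\bar mn .
\]
In round $\tau$, the quantity $\norm\Lambda_2^2$ increases by at most
\[
2\inn{\Lambda(\tau)}{\phi(\tau)-\rho\one}+(s\bar m+\rho\sqrt R)^2.
\]
So $Z=\max_{k\le n+1}\norm{\Lambda(k)}_2$ satisfies $Z^2\le2\Gamma(b+sZ)+C_0n$. It follows that $Z\le2s\Gamma+\sqrt{2b\Gamma+C_0n}$. Finally, \eqref{eq:price} implies $\Lambda_r(k_2+1)\ge\sum_{k=k_1}^{k_2}(\phi_r(k)-\rho)$, so $\ACV_\rho(n)\le Z$.
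\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
Write $\ell_r(u)=\sum_{j\le d}h_{rj}u^j$. Fix a clock, a resource $r$ and an exponent $j$, and put
\[
X=\sum_k\phi_r^{j+1},\qquad X^*=\sum_k\omega\,(\phi_r^*)^{j+1}.
\]
We claim that
\begin{equation}\label{eq:mono}
\sum_k\omega\,\Mx(\phi_r^j/\omega)\,\phi_r^*\le\Big(1-\frac1p\Big)X+\frac{C_p^p}pX^* .
\end{equation}
For $j=0$ this follows from $\Mx(1/\omega)\le1$. Let $j\ge1$. Since $\omega\ge1$, we have $\norm{\phi_r^j/\omega}_{(j+1)/j,\omega}\le X^{j/(j+1)}$. By H\"older's inequality, \eqref{eq:strong} and Young's inequality, the left side of \eqref{eq:mono} is at most
\[
C_{j+1}X^{\frac j{j+1}}(X^*)^{\frac1{j+1}}\le\frac j{j+1}X+\frac{C_{j+1}^{j+1}}{j+1}X^* .
\]
Both coefficients increase with $j$, which proves \eqref{eq:mono}. Multiply it by $h_{rj}$, sum over $r$ and $j$, and use the subadditivity of $\Mx$:
\begin{multline}\label{eq:loss}
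\sum_r\sum_k\omega\,\Mx(\ell_r(\phi_r)/\omega)\,\phi_r^*\\
\le\Big(1-\frac1p\Big)\AD(n)+\frac{C_p^p}p\sum_k\omega\,D(\phi^*).
\end{multline}

(a) Take $\omega\equiv1$. By Lemma \ref{lem:compare}, the left side of \eqref{eq:loss} is at least $B(c)=\AD(n)-\Reg(n)$. Rearranging gives the claim.

(b) Fix a realization of the noise. Take the clock \eqref{eq:clock} for $y=\Lambda$, or $\omega\equiv1$ if all prices vanish. Apply Lemma \ref{lem:compare} to $c$, and split the maximal function into its price part and its loss part. Lemma \ref{lem:clock} and $\phi^*\le\one$ bound the first, and \eqref{eq:loss} bounds the second. Thus
\begin{multline*}
B(c)\le\rho_\varepsilon\beta\,\OL_\rho(n)+\Big(1-\frac1p\Big)\AD(n)\\
+\frac{C_p^p}p\Big(\AD^*(n)+\varepsilon n\max_kD(\phi^*(k))\Big),
\end{multline*}
where we used $\sum_k(\omega(k)-1)\le\varepsilon n$. Now apply Lemma \ref{lem:master} and $\rho\ge\rho_\varepsilon$.

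(c) A deviation to $P$ in round $k$ costs at most $\inn{a_P}{y(k)}$, where $y_r=h_{r1}\phi_r+h_{r1}+h_{r0}$. Hence $\AD(n)\le B(y)+\Reg_{\mathrm{at}}(n)$. The reference loads are integers, so $\phi_r^*\le(\phi_r^*)^2$. Lemma \ref{lem:compare} with $\omega\equiv1$ and \eqref{eq:mono} with $j=1$ therefore give
\[
B(y)\le\tfrac12\AD(n)+\tfrac12C_2^2\,\AD^*(n)+\AD^*(n).
\]
The claim follows because $C_2^2+2\le5+2\sqrt2$.
\end{proof}

\subsection{Proof of the Lower Bounds}
Let $g\in(0,1]$. Call a vector $z\ge0$ \emph{$g$-separated} if it has an entry $z_1$, after relabeling, such that $z_P\ge(1+g)z_1$ for all $P\ne1$. In particular, a vector with a zero entry is $g$-separated.

\begin{lemma}\label{lem:stable}
Let $z$ be $g$-separated with at most $R$ entries, and let $0<\delta\le g/2$. If $z\le z'\le z+\delta(\one+z)$, then
\[
\norm{\Phi(-z')-\Phi(-z)}_1\le14R\delta/g .
\]
\end{lemma}
\begin{proof}
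Put $v=z'-z$ and $\pi(t)=\Phi(-z-tv)$ for $t\in[0,1]$. Then
\[
\norm{\dot\pi}_1=\sum_P\pi_P|v_P-\inn\pi v|\le2\sum_{P\ne1}\pi_P|v_P-v_1| .
\]
For $P\ne1$, both $v_P$ and $v_1$ lie in $[0,\delta(1+z_P)]$. Moreover,
\[
\pi_P\le e^{\delta+(1+\delta)z_1-z_P}\le e^{1/2-gz_P/4},
\]
because $(g-\delta)/(1+g)\ge g/4$. Since $(1+x)e^{-gx/4}\le4/g$ for $x\ge0$, we obtain $\norm{\dot\pi}_1\le8\sqrt e\,R\delta/g\le14R\delta/g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Our schedules consist of \emph{cohorts}, that is, groups of agents with a common stay. Consumption rates lie in $[0,1]$, each agent has at most $R$ bundles, and the mass present is at most $R$. Therefore
\[
0\le c_r(k)\le K':=K+\max_{r'}\ell_{r'}(R).
\]
Given $\eta\in(0,1)$ and $g\in(0,1]$, both independent of $n$, put
\[
\delta=\frac{\eta g}{14R^2},\qquad q=\Big\lceil\frac{2R^2\ln(1+nK')}{\delta\eta}\Big\rceil .
\]
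Then $q=\mathcal O(\ln(nK))$ and $q^{R-1}=o(\sqrt n)$.

\emph{Step 1: separated agents rarely move.} Suppose that the stay of a cohort is divided into $q$ consecutive \emph{cycles}. Let $x_r$ be $\gamma$ times the cost of resource $r$ accumulated since the cohort arrived. Each member plays $\Phi(-z)$, where $z_P=\inn{a_P}x$. Call a cycle \emph{calm} if, during it, every $1+x_r$ grows by a factor of at most $1+\delta/R$.

The sum $\sum_r\ln(1+x_r)$ starts at $0$, never decreases, and is at most $R\ln(1+nK')$. In a cycle that is not calm it grows by at least $\delta/(2R)$. So at least $(1-\eta)q$ cycles are calm.

In a calm cycle, each $z_P$ grows by at most
\[
\frac\delta R\inn{a_P}{\one+x}\le\delta(1+z_P),
\]
with $x$ and $z$ taken at the start of the cycle. Call an agent \emph{separated} if its vector $z$ is $g$-separated at that time. By Lemma \ref{lem:stable}, throughout a calm cycle a separated agent stays within $\eta/R$, in $\norm\cdot_1$, of its strategy at the start of the cycle.

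\emph{Step 2: the schedule for (a) and (c).} Fix $\nu_1,\dots,\nu_R\in(0,1]$. Put $T=\lceil R^2/\eta\rceil$, $g=\eta/T$ and
\[
\mathcal W=\{(1+g)^{-j}:0\le j<T\}\subseteq[1-\eta,1].
\]
For $S\subseteq[R]$ with $|S|=t\ge1$, a cohort of type $S$ has one agent of mass $\nu_t/T^t$ for each $w\in\mathcal W^S$. That agent may use any single resource $r\in S$, at rate $w_r$.

Define schedules $\Sigma(S)$ recursively. If $|S|=1$, a cohort of type $S$ stays for $W$ rounds. If $|S|>1$, a cohort of type $S$ arrives, stays for $q$ cycles, and leaves. In each cycle the schedules $\Sigma(S\setminus\{r\})$, $r\in S$, are run one after another with fresh agents.

We run $\Sigma([R])$ with $W=\lfloor n/(R!\,q^{R-1})\rfloor$. It takes $n'=WR!\,q^{R-1}=n-o(n)$ rounds, and the remaining rounds are empty. The stays are nested. There are $\mathcal O(q^{R-1})$ cohorts, so $A=\mathcal O(q^{R-1})$.

In each round $k\le n'$, the types present form a chain $S_1\subset\dots\subset S_R$ with $|S_j|=j$. Let $r_j(k)$ be the element of $S_j\setminus S_{j-1}$, where $S_0=\emptyset$. The reference puts the cohort of type $S_j$ on $r_j(k)$. The load there lies in $[(1-\eta)\nu_j,\nu_j]$, so Assumption \ref{ass:feas} holds.

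\emph{Step 3: the loads.} Consider a cycle of a cohort of type $S$ with $|S|=t\ge2$. At least a fraction $1-\eta$ of its agents are separated. Indeed, if $x_r=0$ for some $r\in S$, all of them are. Otherwise, an agent that is not separated has two resources $r\neq r'$ with
\[
(1+g)^{-1}<\frac{w_rx_r}{w_{r'}x_{r'}}<1+g .
\]
Given $w_{r'}$, at most two values of $w_r$ satisfy this. The fraction of such agents is thus at most $\binom t2\cdot2/T\le\eta$.

By the symmetry of the construction, every ordering of $S$ occurs equally often as $(r_1(k),\dots,r_t(k))$ during the cycle. So for each $j\le t$, any fixed distribution on $S$ gives $r_j(k)$ an average weight of $1/t$. By Step 1, if the cycle is calm, a separated agent puts on $r_j(k)$ an average load per unit mass of at least
\[
(1-\eta)\Big(\frac1t-\frac\eta R\Big)\ge\frac{(1-\eta)^2}t .
\]
Over its whole stay, the cohort therefore contributes on average at least $(1-\eta)^4\nu_t/t$ to the load of $r_j(k)$. This is also true for $t=1$. For each $t$, the stays of the cohorts with $|S|=t$ partition $[n']$. Hence, for all $j\le R$,
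\begin{equation}\label{eq:hardy}
\frac1{n'}\sum_{k\le n'}\phi_{r_j(k)}(k)\ge(1-\eta)^4\sum_{t=j}^R\frac{\nu_t}t .
\end{equation}

\emph{Step 4: proof of (a).} Take all $\nu_t=1$, and choose $\eta$ so small that $\zeta=(1-\eta)^4H_R-\rho>0$. Then \eqref{eq:hardy} with $j=1$ gives $\OL_\rho(n)\ge\zeta n'$. The rounds in $[n']$ split into blocks of length $W$ on which $r_1(k)$ is constant. On some block its average load is at least $\rho+\zeta$, so $\ACV_\rho(n)\ge\zeta W$.

\emph{Step 5: proof of (c).} Put $p=d+1$ and $\nu_t=t^{-1/p}$. Then
\[
(1-\eta)^pH_R\,n'\le\AD^*(n)\le H_R\,n'.
\]
For $j\le\eta R$,
\[
\sum_{t=j}^Rt^{-1-1/p}\ge p\,(j^{-1/p}-R^{-1/p})\ge p\,(1-\eta^{1/p})\,j^{-1/p}.
\]
We have $D(\phi(k))=\sum_j\phi_{r_j(k)}(k)^p$, so Jensen's inequality and \eqref{eq:hardy} give
\[
\frac{\AD(n)}{\AD^*(n)}\ge(1-\eta)^{4p}(1-\eta^{1/p})^p\,p^p\,\frac{H_{\lfloor\eta R\rfloor}}{H_R}.
\]
The right side exceeds $C$ if we first take $\eta$ small and then $R$ large.

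\emph{Step 6: proof of (b).} Take $g=1$, and let the resources be the leaves of a complete ternary tree of depth $J$. The cohort of a leaf is one unit agent who must use that leaf, and it stays for $W=\lfloor n/(3q)^J\rfloor$ rounds.

Consider an inner node whose three children have leaf sets $S_1,S_2,S_3$. Its cohort has three agents of mass $1/2$. Agent $h$ chooses between the bundle $S_h$ and the union of the other two sets. The cohort stays for $q$ cycles, each of which runs the schedules of the three children in turn with fresh agents. The root's schedule takes $n'=W(3q)^J=n-o(n)$ rounds, and the remaining rounds are empty. The stays are nested, $\bar m=1+3J/2\le R$, and $A=\mathcal O(q^J)$ with $J\le R-1$.

In round $k\le n'$, the cohorts present belong to the path from the root to a leaf $r(k)$. In the reference, every agent at an inner node takes the bundle that avoids $r(k)$. Then $r(k)$ has load $1$. Any other leaf $r$ is used only by the cohort at the lowest common ancestor of $r$ and $r(k)$, and by exactly two of its agents. So all reference loads equal $1$.

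Now consider a calm cycle of an inner node. Let $h$ minimize $\sum_{r\in S_h}x_r$ at its start. The other bundle of agent $h$ has accumulated at least twice this cost, so agent $h$ is separated. Each of its bundles contains at least a third of the leaves below the node, and $r(k)$ visits these leaves equally often during the cycle. By Step 1, this agent puts on $r(k)$ an average load of at least
\[
\frac12\Big(\frac13-\frac\eta R\Big)\ge\frac{1-\eta}6.
\]
Adding the $J$ levels and the leaf agent gives
\[
\frac1{n'}\sum_{k\le n'}\phi_{r(k)}(k)\ge1+(1-\eta)^2\frac J6 .
\]
For small $\eta$ this exceeds $\rho$, and we conclude as in Step 4.
\end{proof}

\end{document}
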